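# The Decisiveness of Scale-Invariant Maximum Margin Preferences: A Comparison with Pareto Dominance for Any Number of Gaussian Alternatives

Claude

*Autonomous unpublished manuscript*

## Abstract

If a maximum margin preference must hold for every scaling of the preference inputs, then some comparisons are left open. We determine the worst-case decisiveness of this relation, up to an absolute constant in the exponent, when the alternatives are independent standard Gaussian vectors. Suppose that the inputs are consistent and span $r$ dimensions. We prove that any prescribed pattern of dominances, among any number $M$ of alternatives, has probability at least $p^{Cr}$. Here $p$ is the probability of the pattern under a single linear utility function, and $C$ is an absolute constant. Pareto dominance, which is a special case, gives $p^r$. In particular, there is a unique undominated alternative with probability at least $M^{1-Cr}$. No such guarantee holds for the relations that are invariant to the scaling of features. The proof rests on a new geometric result: every self-dual cone has a direction along which all order intervals are as probable as cubes, up to a constant in the exponent.

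## 1 Introduction

Maximum margin methods such as SVMRank [Joachims, 2002] learn a linear utility function from comparisons made by a user. The outcome depends on how each comparison is scaled. Montazery and Wilson [2017; 2021] therefore infer a preference only when all scalings agree. They show that the resulting relation can be tested by linear programming, and they measure experimentally how many pairs it decides and how many alternatives it leaves undominated.

The aim is to be cautious and still reach decisions. So it is natural to ask how indecisive the relation can be for an unfavourable set of inputs. A recommendation needs many comparisons to be settled together, and so the question concerns large sets of alternatives.

We answer it for independent standard Gaussian alternatives, with Pareto dominance as the benchmark. For consistent inputs of rank $r$, every pattern of dominances is at least as likely as it is under Pareto dominance on $Cr$ features (Theorem 8). The constant $C$ depends on neither the inputs, the pattern, nor the number of alternatives. We show that $C$ can be replaced by $1+o(1)$ in two regimes, but we do not prove that it can be replaced by $1$.

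The closest earlier results are geometric, and correspond to $M=2$. The problem is then to bound the solid angle of a self-dual cone in $\mathbb R^r$. A result of Schramm [1988] gives $\exp(-O(r\log r))$, and Bezdek [2022] conjectured that the minimum is $2^{-r}$. Hall et al. [2026] proved an exponential lower bound, which had been announced by Nazarov. These results do not address the dependence on $M$. For the event that a given alternative dominates all the others, Slepian's inequality gives $M^{-k}$, where $k$ is the number of extreme rays of the cone of scenarios. However, $k$ is not bounded in terms of $r$.

The proof borrows several tools. We use the martingale embedding of Eldan et al. [2020], the matrix Chernoff argument of Ahlswede and Winter [2002], and a symmetrisation of Milman and Pajor [2000]. Averages of shifted conic projections also appear in the proof of Mahler's conjecture [OpenAI, 2026]. Our treatment of partial orders follows the entropy method of Kahn and Kim [1995] and Cardinal et al. [2010]. The main new step is a self-bounding inequality: in the order of a self-dual cone, a Gaussian vector can be bounded by a shifted, smaller Gaussian vector, with exponentially small error.

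Section 2 defines decisiveness and reduces the problem to self-dual cones. Section 3 proves the geometric result, and Section 4 applies it to patterns. Section 5 treats the optimality operators, and Section 6 concludes.

## 2 The Invariant Relation and Its Decisiveness

The preference inputs form a finite non-empty set $\Lambda\subseteq\mathbb R^n$. Let
$$\Lambda^{\ge}=\{w: w\cdot\lambda\ge1\text{ for all }\lambda\in\Lambda\}.$$
We assume throughout that $\Lambda$ is *consistent*, meaning that $\Lambda^\ge\neq\emptyset$. We write $co(\Lambda)$ for the convex cone generated by $\Lambda$, and $r$ for the dimension of its span. The maximum margin weight vector is the element of $\Lambda^\ge$ with least norm.

**Definition 1** ($\succcurlyeq^I_\Lambda$). We write $\alpha\succcurlyeq^I_\Lambda\beta$ if, however the inputs are multiplied by positive scalars, the maximum margin weight vector $w$ satisfies $w\cdot\alpha\ge w\cdot\beta$. The strict part of this relation is $\succ^I_\Lambda$.

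By Theorem 9 of [Montazery and Wilson, 2017], $\alpha\succcurlyeq^I_\Lambda\beta$ holds if and only if $w\cdot\alpha\ge w\cdot\beta$ for every *scenario* $w$ in
$$\mathrm{SI}(\Lambda)=co(\Lambda)\cap\Lambda^\ge .$$

From now on, $A=\{\alpha_1,\dots,\alpha_M\}$ consists of independent standard Gaussian vectors in $\mathbb R^n$. Since there is a non-zero scenario, every dominance between distinct elements of $A$ is almost surely strict.

**Definition 2** (patterns). A *pattern* is a strict partial order $\rhd$ on $\{1,\dots,M\}$. Its *decisiveness* is
$$D_\Lambda(\rhd)=\Pr\big(\alpha_i\succ^I_\Lambda\alpha_j\text{ whenever }i\rhd j\big).$$
We write $p(\rhd)$ for the fraction of the $M!$ total orders that extend $\rhd$.

**Example 1.** Let $\Lambda$ consist of the first $r$ coordinate vectors. Then $\succcurlyeq^I_\Lambda$ is Pareto dominance on those coordinates, so $D_\Lambda(\rhd)=p(\rhd)^r$.

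**Example 2.** The relation $\succcurlyeq^F_\Lambda$, which requires agreement of all scalings of the features, has no positive guarantee in terms of $r$. By Theorem 12 of [Montazery and Wilson, 2017], its scenarios are the $w\in\Lambda^\ge$ that agree in sign, coordinate by coordinate, with some element of $co(\{\lambda\in\Lambda:\lambda\cdot w=1\})$.

Take $\lambda_1=(1,0,\varepsilon)$ and $\lambda_2=(0,1,-\varepsilon)$. Both $\frac12(1,3,1/\varepsilon)$ and $\frac12(3,1,-1/\varepsilon)$ are scenarios, as witnessed by $2\lambda_1+\lambda_2$ and $\lambda_1+2\lambda_2$. The angle between them tends to $\pi$ as $\varepsilon\to0^+$, so the probability of deciding a pair tends to zero. The same holds for the doubly invariant relation and the cone relation of that paper, since both are contained in $\succcurlyeq^F_\Lambda$.

We identify the span of $\Lambda$ with $\mathbb R^r$, and write $\bar\alpha$ for the orthogonal projection of $\alpha$ onto it. A set $K\subseteq\mathbb R^r$ is a *self-dual cone* if $K=\{x:x\cdot y\ge0\text{ for all }y\in K\}$. The next lemma uses a standard completion argument [Barker and Foran, 1976].

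**Lemma 1.** There is a self-dual cone $K\subseteq\mathbb R^r$ such that $\bar\alpha-\bar\beta\in K$ implies $\alpha\succcurlyeq^I_\L\beta$ for $\L=\Lambda$.

*Proof:* Any two scenarios have non-negative dot product, because one lies in $co(\Lambda)$ and the other in $\Lambda^\ge$. By Zorn's lemma, $\mathrm{SI}(\Lambda)$ is contained in a maximal set $K\subseteq\mathbb R^r$ with pairwise non-negative dot products. Maximality makes $K$ self-dual. Every element of $K$ has non-negative dot product with every scenario. □

## 3 Order Intervals of a Self-Dual Cone

Fix any self-dual cone $K\subseteq\mathbb R^r$. Write $x\le y$ for $y-x\in K$, and let $[x,y]=\{z:x\le z\le y\}$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^r$, and let $g$ have law $\gamma$. The one-dimensional measure is $\gamma_1$, with distribution function $\Phi$. Logarithms are natural. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

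Let $\Pi$ be the nearest-point projection onto $K$. We use the following standard facts [Moreau, 1962].

- We have $x=\Pi(x)-\Pi(-x)$, and the two terms are orthogonal. In particular, $x\le\Pi(x)$.
- The function $\psi(x)=\|\Pi(x)\|$ is the distance from $x$ to $-K$. It is convex, positively homogeneous, 1-Lipschitz, and non-decreasing for $\le$.
- The map $\Pi$ is 1-Lipschitz and is the gradient of $\psi^2/2$. Its derivative $P$ exists almost everywhere, is symmetric, and satisfies $0\preceq P\preceq I$ in the positive semidefinite order.

The first fact gives $P(x)+P(-x)=I$ and $\|\Pi(x)+\Pi(-x)\|=\|x\|$. Putting $\eta=\mathbb E\,\Pi(g)$, we obtain
$$\mathbb E\,P(g)=\tfrac12I,\qquad \eta\in K,\qquad\|\eta\|\le\tfrac12\sqrt r. \tag{1}$$

We will show that $g$ lies very nearly below a moderate multiple of $\eta$ (Proposition 3). We then turn this into a bound on probabilities (Proposition 4), and pass to two-sided intervals (Theorem 6).

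### 3.1 Bounding a Gaussian Vector from Above

Let $\kappa=\sqrt3/2$, and write $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$.

**Lemma 2.** Let $g_1,\dots,g_N$ be independent copies of $g$, and let
$$W=N^{-1/2}\sum_{j=1}^N\big(\Pi(g_j)-\eta\big).$$
Then, for every $x\in\mathbb R^r$,
$$\|\psi(x+W)\|_{L^2}\le\|\psi(x+\kappa g)\|_{L^2}+\sqrt r\,e^{-N/16}.$$

*Proof:* Take independent standard Brownian motions $B_0,B_1,\dots,B_N$ in $\mathbb R^r$, with $g_j=B_j(1)$. Itô's formula, applied to the heat extension of $\Pi$, gives
$$\Pi(g_j)-\eta=\int_0^1\Gamma_j(t)\,dB_j(t),\qquad \Gamma_j(t)=\mathbb E\big[P(g_j)\mid B_j(t)\big].$$
For each $t$, the matrices $\Gamma_1,\dots,\Gamma_N$ are independent and symmetric. They satisfy $0\preceq\Gamma_j\preceq I$ and, by (1), $\mathbb E\,\Gamma_j=I/2$.

Let $V=N^{-1}\sum_j\Gamma_j^2\preceq I$. Let $Q$ be the orthogonal projection onto the eigenspaces of $V$ with eigenvalue greater than $3/4$. Since $3^{\Gamma_j^2}\preceq I+2\Gamma_j$, we have $\mathbb E\,3^{\Gamma_j^2}\preceq2I$. Apply the Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ and independence, one summand at a time. This gives
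$$\mathbb E\operatorname{tr}Q\le3^{-3N/4}\,\mathbb E\operatorname{tr}3^{\sum_j\Gamma_j^2}\le r\,2^N3^{-3N/4}\le re^{-N/8}.$$

Split $W=W_1+W_2$, where
$$W_1=N^{-1/2}\sum_j\int_0^1(I-Q)\Gamma_j\,dB_j,\qquad W_2=N^{-1/2}\sum_j\int_0^1Q\,\Gamma_j\,dB_j .$$
The Itô isometry gives $\mathbb E\|W_2\|^2=\int_0^1\mathbb E\operatorname{tr}(QVQ)\,dt\le re^{-N/8}$.

The martingale defining $W_1$ has covariation rate $(I-Q)V\preceq\kappa^2I$. Put
$$W_3=\int_0^1\big(\kappa^2I-(I-Q)V\big)^{1/2}\,dB_0 .$$
By Lévy's characterisation of Brownian motion, $W_1+W_3$ has the law of $\kappa g$. Also, $\mathbb E[W_3\mid B_1,\dots,B_N]=0$. As $\psi^2$ is convex, Jensen's inequality gives
$$\|\psi(x+W_1)\|_{L^2}\le\|\psi(x+\kappa g)\|_{L^2}.$$
The result follows from $\psi(x+W)\le\psi(x+W_1)+\|W_2\|$. □

Let $u=32\eta$, so that $u\in K$ and $\|u\|\le16\sqrt r$.

**Proposition 3.** For every $s\ge0$, we have $\|\Pi(g-su)\|_{L^2}\le8\sqrt r\,e^{-s^2}$.

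*Proof:* Let $f(t)=\|\psi(g-t\eta)\|_{L^2}$. We must show that $f(t)\le8\sqrt r\,e^{-t^2/1024}$. For $0\le t<8$ this follows from $f(t)\le f(0)\le\sqrt r$.

For $t\ge8$, take $N=\lfloor t^2/64\rfloor$. Then $\sqrt N\le t/8\le(1-\kappa)t$. Representing $g$ as $N^{-1/2}\sum_jg_j$, we have
$$g-t\eta\ \le\ N^{-1/2}\sum_j\Pi(g_j)-t\eta\ =\ W-(t-\sqrt N)\eta\ \le\ W-\kappa t\eta .$$
Monotonicity of $\psi$, Lemma 2 and homogeneity now give the self-bounding inequality
$$f(t)\le\kappa f(t)+\sqrt r\,e^{-N/16}.$$
Finally, $N\ge t^2/64-1$ and $e^{1/16}/(1-\kappa)<8$. □

### 3.2 From Distance to Probability

**Proposition 4.** For every $s\ge0$,
$$\Pr\big(g\le(s+1)u\big)\ge\exp\big(-8re^{-s^2}\big).$$

*Proof:* For $j\ge0$, let $\xi_j=(s+j)u$, and define
$$T(x)=\sum_{j\ge0}2^{-j-1}\big(x-\Pi(x-\xi_j)\big).$$
The $j$th bracket is the projection of $x$ onto the convex set $\xi_j-K$, which contains $0$. Hence $\|T(x)\|\le\|x\|$, and $T$ is the 1-Lipschitz gradient of a convex function. Also,
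$$T(x)\le\sum_j2^{-j-1}\xi_j=(s+1)u.$$

Write $P_j=P(x-\xi_j)$. At $x=g$, Gaussian integration by parts, Cauchy–Schwarz and Proposition 3 give
$$\mathbb E\operatorname{tr}P_j=\mathbb E\big[g\cdot\Pi(g-\xi_j)\big]\le8re^{-(s+j)^2}. \tag{2}$$
In particular, $P_j\to0$ almost everywhere.

Let $R_k=\sum_{j\ge k}2^{k-j-1}(I-P_j)$. Almost everywhere, $R_0$ is the derivative $DT$, and $R_k\to I$. For matrices $0\prec R\preceq I$ and $B\succeq0$,
$$\det(R+B)=\det R\cdot\det(I+B^{1/2}R^{-1}B^{1/2})\ge\det R\cdot\det(I+B),$$
and the inequality is trivial when $R\succeq 0$ is singular. Since $R_k=\frac12(R_{k+1}+I-P_k)$, it follows that
$$\det R_k\ge\det R_{k+1}\cdot\det(I-P_k/2)\ge2^{-\operatorname{tr}P_k}\det R_{k+1}.$$
The last step uses $1-q/2\ge2^{-q}$ for $q\in[0,1]$. Therefore, almost everywhere,
$$\det DT\ge2^{-\sum_j\operatorname{tr}P_j}>0 .$$

The fibres of the gradient of a convex function are convex. So $T$ is injective on the set where $DT$ exists and is invertible. The Gaussian density at $T(x)$ is at least that at $x$. The area formula and Jensen's inequality thus give
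$$\gamma\big((s+1)u-K\big)\ge\mathbb E\det DT(g)\ge2^{-\sum_j\mathbb E\operatorname{tr}P_j}.$$
The result follows from (2), because $(\log2)\sum_{j\ge0}e^{-j^2}<1$. □

### 3.3 Two-Sided Intervals

**Lemma 5.** Suppose that $q=\Pr(g\le\xi)>0$, and let $m=-\mathbb E[g\mid g\le\xi]$. Then $\|m\|^2\le2\log(1/q)$. Moreover, $y_0=\sqrt2(\xi+m)$ satisfies $\gamma([-y_0,y_0])\ge q^2$.

*Proof:* Let $X,X'$ be independent copies of $g$ conditioned on $g\le\xi$. By Jensen's inequality,
$$e^{\|m\|^2}\le\mathbb E\,e^{-m\cdot X}\le e^{\|m\|^2/2}/q,$$
which proves the first claim.

Let $H(y)=\gamma([-y,y])$. This function is log-concave by Prékopa's theorem, since $\{(y,z):-y\le z\le y\}$ is convex. Put $Y=(X+X')/\sqrt2$ and $Z=(X-X')/\sqrt2$. The conditions $X\le\xi$ and $X'\le\xi$ say precisely that $\pm Z\le\sqrt2\xi-Y$. Hence $Y$ has density $H(\sqrt2\xi-y)/q^2$ with respect to $\gamma$. Relative entropy is non-negative, so
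$$2\log q\le\mathbb E\log H(\sqrt2\xi-Y)\le\log H(\sqrt2\xi-\mathbb EY)=\log H(y_0).\qquad\square$$

For $v\in K$ and a real interval $J$ with endpoints $a<b$, let $J_v=[av,bv]$. An infinite endpoint imposes no constraint.

**Theorem 6.** Every self-dual cone $K\subseteq\mathbb R^r$ contains a vector $v$, with $\|v\|\le73\sqrt r$, such that:

1. $\gamma([-sv,sv])\ge\exp(-16re^{-s^2})$ for all $s\ge1$;
2. $\gamma([x-wv,x+wv])\ge w^r\exp(-6r-\|x\|^2/2)$ for all $x\in\mathbb R^r$ and $0<w\le1$;
3. $\gamma(J_v)\ge\gamma_1(J)^{C_0r}$ for every interval $J$ of positive length, where $C_0$ is an absolute constant.

*Proof:* (1) For each integer $j\ge1$, apply Lemma 5 with $\xi=(j+1)u$, and call the resulting vector $m_j$. Proposition 4 gives $\|m_j\|\le4\sqrt r\,e^{-j^2/2}$. Define
$$v=\sqrt2\Big(3u+\sum_{j\ge1}\Pi(m_j)\Big)\in K .$$
Then $\|v\|\le\sqrt2\,(48+3.1)\sqrt r\le73\sqrt r$.

Given $s\ge1$, let $j=\lceil s\rceil$. Since $j+1\le3s$ and $m_j\le\Pi(m_j)$, we have $\sqrt2((j+1)u+m_j)\le sv$. Lemma 5 and Proposition 4 give the claim.

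(2) The set $S=[-v,v]$ is symmetric, and $\gamma(S)\ge e^{-6r}$ by part 1. A change of variables gives $\gamma(wS)\ge w^r\gamma(S)$. By symmetry,
$$\gamma(x+wS)=e^{-\|x\|^2/2}\int_{wS}\cosh(x\cdot z)\,d\gamma(z)\ge e^{-\|x\|^2/2}\gamma(wS).$$

(3) We may assume that $J$ is closed and is not $\mathbb R$. Let $\ell=-\log\gamma_1(J)$.

Suppose first that $[-1,1]\subseteq J$, and let $s=\min(-a,b)$. Then $\ell\ge1-\Phi(s)\ge ce^{-s^2}$, and part 1 gives the claim.

Otherwise, $\ell\ge-\log\Phi(1)>0$. Let $d$ be the distance from $0$ to $J$, and let $w=\min(1,b-a)$. Then $\gamma_1(J)\le we^{-d^2/2}$, so $\ell\ge d^2/2+\log(1/w)$. The interval $J$ contains an interval of length $w$ whose centre has absolute value at most $d+1$. By part 2,
$$-\log\gamma(J_v)\le r\Big(6+\tfrac{73^2}{2}(d+1)^2+\log\tfrac2w\Big)\le Cr\ell.\qquad\square$$

## 4 Patterns of Dominance

We will force a pattern by confining each alternative to its own order interval. The next lemma shows that, on the real line, such confinement loses little.

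We use the *chain polytope* $\mathcal C$ of a pattern. It consists of the $y\in[0,1]^M$ whose coordinates sum to at most $1$ along every chain. Stanley [1986] proved that its volume is $p(\rhd)$.

**Lemma 7.** Consider any pattern $\rhd$, and let $p=p(\rhd)$. There are intervals $I_1,\dots,I_M\subseteq[0,1]$ such that $\min I_i\ge\max I_j$ whenever $i\rhd j$, and whose lengths satisfy
$$\prod_i|I_i|\ge\max\big(p^4,\ e^{-M}p\big).$$

*Proof:* Choose a maximal family of disjoint comparable pairs. Suppose that it has $\mu$ pairs, and let $U$ be their union. Disjoint pairs are ordered independently by a uniformly random total order, so $p\le2^{-\mu}$.

By maximality, every chain has at most one element outside $U$. Let $X$ be uniform on $\mathcal C$. Given its coordinates $X_U$, the remaining coordinates are therefore uniform on a box $\prod_{j\notin U}[0,L_j]$, where $L_j$ depends on $X_U$. The point $(X_U,(L_j)_{j\notin U})$ lies in $\mathcal C$, and hence so does its mean $y$.

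A non-negative variable with mean $y_i$ has differential entropy at most $1+\log y_i$. The chain rule and subadditivity for the entropy $h$, with Jensen's inequality, give
$$\log p=h(X_U)+\sum_{j\notin U}\mathbb E\log L_j\le2\mu+\sum_{i=1}^M\log y_i .$$
Thus $\prod_iy_i\ge e^{-2\mu}p$. We have both $e^{-2\mu}\ge e^{-M}$ and $e^{-2\mu}\ge p^3$.

Let $t_i$ be the largest sum of coordinates of $y$ along a chain with top element $i$, and put $I_i=[t_i-y_i,t_i]$. If $i\rhd j$, then $t_i\ge y_i+t_j$, as required. □

**Theorem 8.** There are absolute constants $c,C>0$ with the following property. Let $\Lambda$ be consistent and of rank $r$, and let the $M$ alternatives be independent standard Gaussian vectors. Then every pattern $\rhd$ satisfies
$$D_\Lambda(\rhd)\ge p(\rhd)^{Cr}\qquad\text{and}\qquad D_\Lambda(\rhd)\ge\big(c^Mp(\rhd)\big)^r .$$

*Proof:* Take $K$ from Lemma 1, $v$ from Theorem 6, and $I_1,\dots,I_M$ from Lemma 7. Let $J^i=\Phi^{-1}(I_i)$, so that $\gamma_1(J^i)=|I_i|$.

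Suppose that $\bar\alpha_i\in J^i_v$ for every $i$. Whenever $i\rhd j$, we then have
$$\bar\alpha_j\le(\max J^j)\,v\le(\min J^i)\,v\le\bar\alpha_i,$$
and so $\alpha_i\succcurlyeq^I_\Lambda\alpha_j$. The vectors $\bar\alpha_i$ are independent with law $\gamma$. By Theorem 6(3),
$$D_\Lambda(\rhd)\ge\prod_i\gamma(J^i_v)\ge\prod_i|I_i|^{C_0r}\ge p(\rhd)^{4C_0r}.$$

For the second bound, take $J^i=I_i$ instead. These intervals lie in $[0,1]$, so Theorem 6(2) gives $\gamma(J^i_v)\ge(c|I_i|)^r$. Now use $\prod_i|I_i|\ge e^{-M}p(\rhd)$. □

With Example 1, this determines the worst case. For every pattern, the supremum of $\log(1/D_\Lambda)$ over consistent inputs of rank $r$ lies between $r\log(1/p)$ and $Cr\log(1/p)$. If $\log(1/p)/M\to\infty$, as it does for a complete ranking, the supremum is $(1+o(1))\,r\log(1/p)$, uniformly in $r$.

## 5 Optimality Operators

Let $\mathrm{UND}(A)$ be the set of alternatives that are undominated with respect to $\succ^I_\Lambda$. Let $\mathrm{PO}(A)$ be the set of those that are best in some scenario.

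If an element of $\mathrm{PO}(A)$ is dominated, then a difference of two alternatives lies on the boundary of the dominance cone. This has probability zero. So, almost surely, $\emptyset\ne\mathrm{PO}(A)\subseteq\mathrm{UND}(A)$, and both results below hold for $\mathrm{PO}(A)$ as well.

**Theorem 9.** Let $\Lambda$ be consistent and of rank $r$, and let $A$ consist of $M\ge2$ independent standard Gaussian vectors. Then:

1. $\Pr(|\mathrm{UND}(A)|=1)\ge M^{1-Cr}$;
2. $\Pr(|\mathrm{UND}(A)|=1)\ge M\exp\!\big(-r\big(\sqrt{\log M}+C\sqrt{\log 2r}\big)^2\big)$.

*Proof:* The probability is $M$ times the probability that $\alpha_1$ dominates all the other alternatives. That pattern has $p=1/M$, so part 1 follows from Theorem 8.

For part 2, take $K$ from Lemma 1. We first recall a form of Jung's theorem. Let $z_0$ have least norm in the convex hull of the unit vectors of $K$. Write $z_0=\mathbb E\nu$ for a random unit vector $\nu\in K$, and let $\nu'$ be an independent copy. Since $0\le\nu\cdot\nu'\le1$,
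$$\|z_0\|^2=\mathbb E\,\nu\cdot\nu'\ge\mathbb E(\nu\cdot\nu')^2=\operatorname{tr}\big((\mathbb E\,\nu\nu^{\mathsf T})^2\big)\ge1/r .$$
Thus $z=z_0/\|z_0\|^2$ has norm at most $\sqrt r$. By the minimality of $z_0$, it has dot product at least $1$ with every unit vector of $K$. Self-duality then gives $x\le z$ whenever $\|x\|\le1$.

Put $s=\sqrt{\log16r}$, $t=\sqrt{2\log M}$ and $\xi=(s+1)u+tz$. By Proposition 4, the set $(s+1)u-K$ has measure at least $1/2$. Its $t$-neighbourhood lies in $\xi-K$. The Gaussian isoperimetric inequality gives
$$\Pr(g\le\xi)\ge\Phi(t)\ge1-\frac1{2M}.$$
So $\bar\alpha_2,\dots,\bar\alpha_M$ all lie below $\xi$ with probability at least $1/2$.

Independently, by Theorem 6(2), $\bar\alpha_1\in[\xi,\xi+2v]$ with probability at least $\exp(-6r-\|\xi+v\|^2/2)$. The result follows from $\|\xi+v\|\le\sqrt r\,(t+16s+89)$. □

For Pareto dominance the probability is exactly $M^{1-r}$. Part 2 shows that the worst case is $M^{1-(1+o(1))r}$ whenever $\log M/\log2r\to\infty$.

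We can also bound the expected number of optimal alternatives. This needs only part 2 of Theorem 6.

**Proposition 10.** Under the assumptions of Theorem 9,
$$\mathbb E\,|\mathrm{UND}(A)|\le C^r\Big(1+\frac{\log M}{r}\Big)^{r-1}.$$

*Proof:* If $r=1$, the relation is total and the expectation is $1$. Suppose that $r\ge2$, and let $R=\sqrt r+\sqrt{2\log M}$. Gaussian concentration gives $\Pr(\|g\|>R)\le1/M$.

Let $w=\sqrt r/R$, and consider $\|x\|\le R$. Then $\|x+wv\|^2\le\|x\|^2+Cr$. Since $x+K$ contains $[x,x+2wv]$, Theorem 6(2) gives
$$\gamma(x+K)\ge\theta e^{-\|x\|^2/2},\qquad\text{where }\theta=(c\sqrt r/R)^r\le1 .$$

The density of $\|g\|$ is $a_r\rho^{r-1}e^{-\rho^2/2}$, where $a_r\le C^rr^{-(r-2)/2}$ by Stirling's formula. By Lemma 1,
$$\mathbb E\,|\mathrm{UND}(A)|\le1+a_rR^{r-2}\int_0^RM\big(1-\theta e^{-\rho^2/2}\big)^{M-1}\rho e^{-\rho^2/2}\,d\rho .$$
The substitution $q=\theta e^{-\rho^2/2}$ shows that the integral is at most $1/\theta$. The right-hand side is therefore at most $C^r(R^2/r)^{r-1}$. □

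For Pareto dominance, the expectation satisfies $E_r(M)=\sum_{i\le M}E_{r-1}(i)/i$, with $E_1=1$ [Barndorff-Nielsen and Sobel, 1966]. It is therefore at least $\max\{1,(\log M)^{r-1}/(r-1)!\}$. So Proposition 10 is sharp up to a factor $C^r$.

## 6 Summary and Discussion

For consistent inputs and independent standard Gaussian alternatives, invariance to the scaling of inputs has a bounded cost in decisiveness. The worst case for every pattern is that of Pareto dominance, up to a constant factor in the number of features.

In the experiments of Montazery and Wilson [2017], the feature-invariant relation was usually the most decisive. In the worst case the comparison is reversed: by Example 2, the input-invariant relation is the only one of their four basic cautious relations with a guarantee in terms of the rank.

The proofs use only that the scenarios have pairwise non-negative dot products. They therefore apply to the unanimous verdict of any family of learners whose weight vectors are non-negative combinations of the inputs and strictly satisfy them. The family of all terminating runs of the perceptron from the origin is one example.

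Our constants are large, so the results describe growth rates and are not numerical predictions for small problems. Two questions remain open here:

1. Does Theorem 8 hold with $C=1$ for every pattern? This would extend the inequality proposed by Bezdek from pairs to all partial orders.
2. Is there an analogue for correlated alternatives, such as the solutions of a multi-objective combinatorial problem?

## References

[Ahlswede and Winter, 2002] R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. *IEEE Transactions on Information Theory*, 48(3), 2002.

[Barker and Foran, 1976] G. P. Barker and J. Foran. Self-dual cones in Euclidean spaces. *Linear Algebra and its Applications*, 13, 1976.

[Barndorff-Nielsen and Sobel, 1966] O. Barndorff-Nielsen and M. Sobel. On the distribution of the number of admissible points in a vector random sample. *Theory of Probability and its Applications*, 11(2), 1966.

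[Bezdek, 2022] K. Bezdek. On a strengthening of the Blaschke–Leichtweiss theorem. arXiv:2101.00538, version of 2022. Conjecture 2.17.

[Cardinal et al., 2010] J. Cardinal, S. Fiorini, G. Joret, R. M. Jungers and J. I. Munro. An efficient algorithm for partial order production. *SIAM Journal on Computing*, 39(7), 2010.

[Eldan et al., 2020] R. Eldan, D. Mikulincer and A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. *Annals of Probability*, 48(5), 2020.

[Hall et al., 2026] A. Hall, A. Prymak and C. Sujsuntinukul. Exponential bounds for the spherical Blaschke–Lebesgue problem. arXiv:2606.30960, 2026.

[Joachims, 2002] T. Joachims. Optimizing search engines using clickthrough data. In *Proc. KDD*, 2002.

[Kahn and Kim, 1995] J. Kahn and J. H. Kim. Entropy and sorting. *Journal of Computer and System Sciences*, 51(3), 1995.

[Milman and Pajor, 2000] V. D. Milman and A. Pajor. Entropy and asymptotic geometry of non-symmetric convex bodies. *Advances in Mathematics*, 152, 2000.

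[Montazery and Wilson, 2017] M. Montazery and N. Wilson. Dominance and optimisation based on scale-invariant maximum margin preference learning. In *Proc. IJCAI*, pages 1209–1215, 2017.

[Montazery and Wilson, 2021] M. Montazery and N. Wilson. Scaling-invariant maximum margin preference learning. *International Journal of Approximate Reasoning*, 128:69–101, 2021.

[Moreau, 1962] J.-J. Moreau. Décomposition orthogonale d'un espace hilbertien selon deux cônes mutuellement polaires. *Comptes Rendus de l'Académie des Sciences*, 255, 1962.

[OpenAI, 2026] OpenAI. The Mahler conjecture for general convex bodies. Preprint, github.com/openai/math, 2026.

[Schramm, 1988] O. Schramm. Illuminating sets of constant width. *Mathematika*, 35(2), 1988.

[Stanley, 1986] R. P. Stanley. Two poset polytopes. *Discrete and Computational Geometry*, 1, 1986.
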